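# How Large Can a Clipped Cluster Indicator Be? Sharp Worst-Case Norm Bounds for ClusterFL

Claude

*Autonomous unpublished manuscript*

The federated learning system ClusterFL builds its cluster indicator matrix $F$ from an orthogonal projection, by clipping the negative entries and dividing each column by the square root of its sum. For nonnegative losses of at most linear growth, its objective is bounded below exactly when the ratio of its two regularization weights is at least $\|F\|^2$. A true indicator has norm one. We ask how large the clipped one can be, in the worst case over all projections of rank $K$ on $M$ nodes.

We prove that $\|F\|^2\le(\sqrt M+3)/4$, with equality exactly for the projections given by symmetric Hadamard matrices with unit diagonal and row sums $\sqrt M$. We also prove that $\|F\|^2\le(K+1)/2$, which is sharp for every $K$ as $M\to\infty$. At ClusterFL's own rank $K=M-1$, we prove that $\|F\|^2\le 3/2-1/M$, which is attained for even $M$. Finally, we determine the worst case up to a factor $1+o(1)$ whenever $K$ and $M-K$ both tend to infinity. The first bound comes from a new inequality for the positive part of any real positive semidefinite matrix.

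CCS Concepts: • **Computing methodologies → Multi-task learning**; • **Mathematics of computing → Computations on matrices**.

Additional Key Words and Phrases: Federated learning, spectral relaxation, Selberg's inequality, Hadamard matrices

## 1 INTRODUCTION

Clustered multi-task learning trains one model per user and pulls together the models of similar users [5, 12]. ClusterFL, by Ouyang et al. [9], brings this approach to federated activity recognition. Its regularizer is $\alpha\|W\|_{\rm F}^2-\beta\|F^\top W\|_{\rm F}^2$, where the rows of $W$ are the local models and $F$ is the cluster indicator matrix. The indicator of a partition has orthonormal columns, so the rule $\alpha\ge\beta$ makes the regularizer nonnegative.

However, the server does not use the indicator of a partition. It computes a projection $P$ onto principal components, clips its negative entries, and rescales its columns. The largest singular value of the resulting matrix appears in the hypotheses of both convergence theorems of [9]. That paper allows this value to differ from one, but does not bound it.

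We ask how large this value can be. The answer tells a designer how to set $\alpha/\beta$ before seeing any data. It also depends on the rank in an unexpected way. Clipping alone gives a matrix of norm $O(\sqrt K)$, whereas after rescaling, the matrix $FF^\top$ that stands in for $P$ can have norm of order $K$.

We make the following contributions.

- We prove that $FF^\top\preceq\frac12\big(P+\operatorname{diag}(|P|\mathbf 1)\big)$ for every real positive semidefinite $P$, and we characterize equality (Theorem 1).
- For orthogonal projections, we prove the three bounds stated in the abstract, together with their sharpness (Theorems 2–4).
- We find the asymptotic worst case, including its constant, whenever $\min\{K,M-K\}\to\infty$ (Theorem 5).
- For nonnegative losses of at most linear growth, we turn these bounds into rules for $\alpha/\beta$ (Corollary 1). The rule $\alpha\ge\beta$ can already fail with four nodes.

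Section 2 covers earlier work, Section 3 gives a motivating example, and Section 4 outlines the method. Sections 5 and 6 state the results and their consequences. Sections 7 and 8 discuss scope and conclude. The proofs are in the appendices.

## 2 RELATED WORK

**Clustered Multi-task Learning.** The convex relaxations of Jacob et al. [5] and Zhou et al. [12] constrain the matrix that replaces $FF^\top$ to lie between $0$ and $I$. The question of its norm therefore does not arise there. It arises in ClusterFL [9] because the post-processing does not enforce this constraint.

**Spectral Relaxation.** Zha et al. [11] and Ding and He [3] relax K-means to an eigenspace problem. Clipping the projection goes back to [3]. The symmetric degree normalization of Ng et al. [8] always gives norm at most one, but ClusterFL normalizes on one side only.

**Extremal Problems for Projections.** The sum of the positive entries of a projection controls sums of graph eigenvalues, a problem studied by Mohar [7]. Deręgowska and Lewandowska [2] proved that $\sum_{ij}|P_{ij}|\le\frac{K+\sqrt{K+2}}{1+\sqrt{K+2}}M$. Sivashankar, Tang and Wakhare [10] recently refined this estimate and used it to improve Mohar's bound. In our setting these results control one Rayleigh quotient of $FF^\top$, namely (2) below, and it is $O(\sqrt K)$. Theorem 3 shows that this order does not hold for the norm.

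Testing against a positive semidefinite kernel is a standard device in this area [10]. We use it with a new kernel. Regular symmetric Hadamard matrices with constant diagonal, of the opposite sign type to ours, give the graphs of maximal energy [4, 6].

**Selberg's Inequality.** Selberg's extension of Bessel's inequality (see [1]) has a one-sided form with the same proof, which gives $\|F\|^2\le K$. The Cauchy–Schwarz inequality gives $\|F\|^2\le(\sqrt M+1)/2$. We know of no published bound on $\|F\|$, so we take these as baselines. Our results show that each is asymptotically too large by a factor of exactly two.

## 3 MOTIVATION

ClusterFL keeps $M-1$ principal components, so $P=I-vv^\top$ for a unit vector $v$. Take $M=4$ and $v=(1,1,-1,-1)^\top/2$. Clipping gives

$$A=\frac14\begin{pmatrix}3&0&1&1\\0&3&1&1\\1&1&3&0\\1&1&0&3\end{pmatrix}.$$

Every column sums to $5/4$, so $F=2A/\sqrt5$. Suppose that all four nodes hold the same model $w$ and that $\alpha=\beta$. The regularizer then equals $-\beta\|w\|^2$. For linear models with hinge or logistic loss, the objective tends to $-\infty$ as $w$ grows.

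Other ranks matter too. A partition into $K$ clusters has a projection of rank $K$. At rank $M-1$, an off-diagonal entry survives clipping only if $v_iv_j<0$. No three nodes are then pairwise linked in $F$, so a block of three or more nodes requires a lower rank.

## 4 APPROACH OVERVIEW

**Upper Bounds.** The quadratic form of $FF^\top$ is a diagonal term minus a sum of local variances. We bound these variances from below by attaching an oriented interval to each node and using the signed squared overlaps as a kernel. This gives the bound in $M$. For the bound in $K$, we apply the one-sided Selberg inequality to sums of two unit vectors.

**Extremal Examples.** The worst case for a given $M$ is perfectly uniform when a suitable Hadamard matrix exists. Our examples for a given $K$ instead have a few hubs and many weakly attached leaves. The degree of a leaf has a hub part and a leaf part. Each part alone imposes a bound, and the two bounds combine like resistors in parallel.

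## 5 THE NORM OF THE CLIPPED INDICATOR

### 5.1 Problem Formulation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $t_+=\max\{t,0\}$. The absolute value $|P|$ is taken entrywise. For a real positive semidefinite $M\times M$ matrix $P$, define

$$A_{ij}=(P_{ij})_+,\qquad d_j=\sum_iA_{ij},\qquad F_{ij}=\frac{A_{ij}}{\sqrt{d_j}},\qquad \sigma(P)=\|F\|. \tag{1}$$

This is the construction in [9, Section 5.3]. If $d_j=0$, then row and column $j$ of $P$ vanish. We use the convention $0/0=0$ throughout. For $1\le K\le M$, let

$$\Sigma(M,K)=\sup\{\sigma(P)^2:\ P\text{ is an }M\times M\text{ orthogonal projection of rank }K\}.$$

Testing with the constant vector gives

$$\sigma(P)^2\ \ge\ \frac{\mathbf 1^\top FF^\top\mathbf 1}{M}=\frac1M\sum_{i,j}(P_{ij})_+. \tag{2}$$

In particular, if $P\mathbf 1=\mathbf 1$, then $\sigma(P)>1$ as soon as a single entry is clipped.

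### 5.2 Dependence on the Number of Nodes

**Theorem 1.** *For every real positive semidefinite $P$ and every $x\in\mathbb R^M$,*

$$x^\top FF^\top x\ \le\ \frac12\,x^\top Px+\frac12\sum_{i,j}|P_{ij}|\,x_i^2 .$$

*Equality holds if and only if $x_i=x_j$ whenever $P_{ij}\neq0$.*

**Theorem 2.** *Every $M\times M$ orthogonal projection satisfies*

$$\sigma(P)^2\le\frac{\sqrt M+3}{4}.$$

*Equality holds if and only if $H=\sqrt M\,(2P-I)$ is a symmetric Hadamard matrix with unit diagonal and $H\mathbf 1=\sqrt M\,\mathbf 1$. Such a matrix exists whenever $M$ is a power of $4$.*

The example of Section 3 is the equality case for $M=4$. Both theorems are proved in Appendix A.

### 5.3 Dependence on the Rank

**Theorem 3.** *For all $1\le K\le M$, we have $\Sigma(M,K)\le(K+1)/2$. For every fixed $K$,*

$$\lim_{M\to\infty}\Sigma(M,K)=\frac{K+1}2.$$

**Remark 1.** Linear growth in $K$ requires an uneven diagonal. If $P_{ii}\le\mu K/M$ for all $i$, then $\sum_j|P_{ij}|\le\sqrt{MP_{ii}}\le\sqrt{\mu K}$. Theorem 1 then gives $\sigma(P)^2\le(1+\sqrt{\mu K})/2$.

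**Theorem 4.** *For $M\ge2$, we have $\Sigma(M,M-1)\le\frac32-\frac1M$. The bound is attained for every even $M$.*

The proofs are in Appendices B and C.

### 5.4 Joint Dependence

For $X,Y\ge0$, write $X:Y=XY/(X+Y)$ for the parallel sum. Define

$$\Phi(M,K)=\begin{cases}\displaystyle\max_{0\le p\le1}\ \left(\frac{pK}{2}:\frac{\sqrt{p(1-p)M}}{2}\right), & K\le M/2,\\[3mm] \displaystyle\frac{M-K}{16}:\frac{\sqrt M}{4}, & K>M/2.\end{cases}$$

**Theorem 5.** *Along every sequence of pairs $(M,K)$ with $k=\min\{K,M-K\}\to\infty$,*

$$\Sigma(M,K)=(1+o(1))\,\Phi(M,K).$$

The worst case thus rises like $K/2$ while $K\ll\sqrt M$. It stays near $\sqrt M/4$ while $k\gg\sqrt M$, and it falls like $(M-K)/16$ when $1\ll M-K\ll\sqrt M$. The formula also describes both transitions. The proof is in Appendix D.

## 6 CHOOSING THE HYPER-PARAMETERS

For a fixed $F$, the ClusterFL objective is

$$\mathcal J(W)=\sum_{i=1}^M L_i(w_i)+\alpha\|W\|_{\rm F}^2-\beta\|F^\top W\|_{\rm F}^2,$$

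where $\alpha,\beta>0$ and the weights are unconstrained.

**Assumption 1 (Linear Growth).** *There is a constant $c$ such that $0\le L_i(w)\le c(1+\|w\|)$ for all $i$ and $w$.*

Linear models with hinge or logistic loss satisfy this assumption.

**Corollary 1.** *Under Assumption 1, $\mathcal J$ is bounded below for every orthogonal projection of rank $K$ if and only if $\alpha/\beta\ge\Sigma(M,K)$. Sufficiency needs only $L_i\ge0$.*

*Proof.* If $\alpha\ge\beta\sigma(P)^2$, then $\mathcal J\ge0$. Otherwise, take $W=xw^\top$, where $x$ is a top unit eigenvector of $FF^\top$. Then $\mathcal J(W)\le O(1+\|w\|)-(\beta\sigma(P)^2-\alpha)\|w\|^2$, which is unbounded below. □

| Known in advance | Sufficient ratio $\alpha/\beta$ | Cannot be lowered when |
|---|---|---|
| Number of nodes $M$ | $(\sqrt M+3)/4$ | $M$ is a power of $4$ |
| Rank $K$ | $(K+1)/2$ | $M$ is unrestricted |
| $M$, and $K=M-1$ | $3/2-1/M$ | $M$ is even |

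Table 1. Ratios that keep the objective bounded below under Assumption 1.

The hyper-parameter study in [9] uses $\alpha=2\beta$. This choice is safe if $K=M-1$, if $K\le3$, or if $M\le25$. It can fail at rank $4$ with enough nodes. It can also fail with $64$ nodes, where the worst case over all ranks is $11/4$.

The linear-rate theorem of [9] assumes $\beta<m_f/(2\sigma^2)$, where $m_f$ is the strong convexity modulus of the regularized losses. Convex losses give $m_f\ge2\alpha$. Any ratio strictly above the entry in Table 1 therefore meets this hypothesis.

## 7 DISCUSSION

### 7.1 Extremal Examples from Divergence Matrices

ClusterFL derives $P$ from a matrix of average Kullback–Leibler divergences between model outputs. For $M\ge4$, the extremal projections that we give for Theorems 2 and 4 arise in this way, if the principal components are taken without centering.

Each of them has rational entries and constant diagonal, and satisfies $P\mathbf 1=\mathbf 1$. Let $\eta=M^{-2}$. Form a finite test set in which the input $\xi\in\{\pm1\}^M$ has frequency $2^{-M}(1+\eta\sum_{i<j}P_{ij}\xi_i\xi_j)$. Let binary classifier $i$ output the probability $1/2+\xi_i/4$. Since $\mathbb E\,\xi_i\xi_j=\eta P_{ij}$ for $i\ne j$, the divergence matrix is

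$$\tfrac{\ln3}{4}\left(\mathbf 1\mathbf 1^\top-(1-\eta K/M)I-\eta P\right).$$

Its singular values exceed $(\ln 3)/4$ on the range of $P$ and are smaller than that on the kernel. Its leading $K$ singular vectors therefore span the range of $P$.

### 7.2 Symmetric Normalization

Let $\Delta=\operatorname{diag}(d)$. We have $-\Delta\preceq A\preceq\Delta$, because $x^\top(\Delta\pm A)x=\frac12\sum_{ij}A_{ij}(x_i\pm x_j)^2$. Replacing $F$ by the standard matrix $\Delta^{-1/2}A\Delta^{-1/2}$ [8] therefore restores the rule $\alpha\ge\beta$. The two constructions agree when $P$ is the projection of a partition.

### 7.3 Limitations

Our results concern the worst case over all projections. They do not estimate $\sigma(P)$ on the datasets of [9], and they do not establish convergence of the training iteration. The exact value of $\Sigma(M,K)$ for general finite pairs remains open.

## 8 CONCLUSION

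Clipping and one-sided rescaling can make a relaxed cluster indicator much larger than a true one. Its squared norm is at most $\min\{(K+1)/2,(\sqrt M+3)/4\}$, and neither term can be improved in general. We also found the asymptotic worst case whenever the rank and corank both grow. At ClusterFL's own rank, the rule $\alpha\ge\frac32\beta$ keeps the objective bounded below for all nonnegative losses and any number of nodes, and no smaller constant does.

## APPENDICES

## A PROOF OF THEOREMS 1 AND 2

We first construct the kernel in Lemma 1 and then deduce the two theorems.

**Lemma 1.** *For any $x,y\in\mathbb R^M$, there is a positive semidefinite matrix $N$, with $N=0$ if $x=y$, such that*

$$Z_{ij}=(x_i-x_j)^2+N_{ij}\quad\text{and}\quad U_{ij}=2(x_i-y_j)^2+2(x_j-y_i)^2$$

*satisfy $0\le Z_{ij}\le U_{ij}$. Moreover, $Z_{ij}=U_{ij}$ only if $\{x_i,y_i\}=\{x_j,y_j\}$.*

*Proof.* Put $\ell_i=x_i-y_i$ and $s_i=\operatorname{sign}\ell_i$. Let $\mathcal I_i$ be the interval with center $y_i$ and one endpoint $x_i$. Define

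$$N_{ij}=s_is_j\,|\mathcal I_i\cap\mathcal I_j|^2 .$$

This is the Gram matrix of the functions $s_i\mathbb 1_{\mathcal I_i\times\mathcal I_i}$ in $L^2(\mathbb R^2)$, so $N\succeq0$. Fix $i,j$ and put $t=x_i-x_j$. Then $U_{ij}=2(t+\ell_j)^2+2(t-\ell_i)^2$.

*Case 1: $\ell_i\ell_j\ge0$.* The intervals have lengths $2|\ell_i|$ and $2|\ell_j|$, so $0\le N_{ij}\le4\ell_i\ell_j$. Hence $Z_{ij}\ge0$ and

$$U_{ij}-Z_{ij}\ \ge\ U_{ij}-t^2-4\ell_i\ell_j=(x_i-x_j)^2+2(y_i-y_j)^2 .$$

The right side vanishes only if $(x_i,y_i)=(x_j,y_j)$.

*Case 2: $\ell_i\ell_j<0$.* By symmetry, assume that $\ell=\ell_i>0$ and $m=-\ell_j>0$. Then

$$\mathcal I_i=[x_i-2\ell,\ x_i],\qquad \mathcal I_j=[x_j,\ x_j+2m],\qquad U_{ij}=2(t-\ell)^2+2(t-m)^2.$$

If $t\le0$, the overlap has length zero, and $Z_{ij}=t^2<U_{ij}$. If $t>0$, the overlap has length

$$o=\big(t-(t-2\ell)_+-(t-2m)_+\big)_+\le t.$$

Therefore

$$0\le Z_{ij}=t^2-o^2\le2t(t-o)\le2t(t-2\ell)_++2t(t-2m)_+ .$$

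Since $t(t-2\ell)=(t-\ell)^2-\ell^2$, we have $t(t-2\ell)_+\le(t-\ell)^2$, with equality only if $t=\ell$. The same holds for $m$. Thus $Z_{ij}\le U_{ij}$. Equality forces $t=\ell=m$, which means $(x_i,y_i)=(y_j,x_j)$. □

*Proof (Theorem 1).* Let $y_j=(Ax)_j/d_j$ if $d_j>0$, and let $y_j=x_j$ otherwise. Expanding the square gives

$$V:=\sum_{i,j}A_{ij}(x_i-y_j)^2=\sum_id_ix_i^2-x^\top FF^\top x. \tag{3}$$

Apply Lemma 1. Since $\operatorname{tr}(PN)\ge0$ and $0\le Z_{ij}\le U_{ij}$,

$$\sum_{i,j}P_{ij}(x_i-x_j)^2\le\sum_{i,j}P_{ij}Z_{ij}\le\sum_{i,j}A_{ij}Z_{ij}\le\sum_{i,j}A_{ij}U_{ij}=4V. \tag{4}$$

The left side equals $2\sum_{ij}P_{ij}x_i^2-2x^\top Px$. Substituting (4) into (3) and using $A_{ij}-\frac12P_{ij}=\frac12|P_{ij}|$ proves the inequality.

Suppose that equality holds. Then $Z_{ij}=0$ when $P_{ij}<0$, and $Z_{ij}=U_{ij}$ when $P_{ij}>0$. Fix $j$ with $d_j>0$, so that $A_{jj}>0$. By Lemma 1, $x_i-y_j\in\{0,\ x_j-y_j\}$ whenever $A_{ij}>0$. The sum $\sum_iA_{ij}(x_i-y_j)$ is therefore a positive multiple of $x_j-y_j$. It is also zero, by the definition of $y_j$. Hence $x=y$.

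It follows that $Z_{ij}=(x_i-x_j)^2$ and $U_{ij}=4Z_{ij}$. Either equality condition now gives $x_i=x_j$. Conversely, if $x_i=x_j$ whenever $P_{ij}\ne0$, then $y=x$ and both ends of (4) vanish. □

*Proof (Theorem 2).* The matrix $O=2P-I$ is orthogonal, so

$$\sum_j|P_{ij}|\le\frac12+\frac12\sum_j|O_{ij}|\le\frac{1+\sqrt M}2. \tag{5}$$

Equality holds throughout exactly when row $i$ of $H=\sqrt M\,O$ has entries $\pm1$ and $H_{ii}=1$. Applying Theorem 1 to a top unit eigenvector $x$ of $FF^\top$ gives

$$\sigma(P)^2\le\frac12+\frac{1+\sqrt M}4.$$

Suppose that equality holds. Then $Px=x$, Theorem 1 is tight at $x$, and (5) is tight whenever $x_i\neq0$. Such a row of $P$ has no zero entry, so $x$ is constant by Theorem 1. Thus (5) is tight in every row, and $P\mathbf 1=\mathbf 1$. These are the stated conditions on $H$.

Conversely, these conditions give $d_j=\frac12\sum_i(|P_{ij}|+P_{ij})=(\sqrt M+3)/4$ for all $j$. Equality then follows from (2). The example of Section 3 gives such a matrix $H$ of order $4$, and Kronecker products preserve the conditions. □

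## B PROOF OF THEOREM 3

Write $P_{ij}=\langle q_i,q_j\rangle$, where $q_i\in\mathbb R^K$ and $\sum_iq_iq_i^\top=I$. For a set $T$ of nodes, put $d_j(T)=\sum_{i\in T}A_{ij}$.

**Lemma 2.** *For every set $T$ and every entrywise nonnegative $x$,*

$$\sum_{j\in T}\frac{(Ax)_j^2}{d_j(T)}\le\frac12\Big(\sum_ix_i\sqrt{P_{ii}}\Big)^2+\frac12x^\top Px .$$

*In particular, row $i$ of $F$ has squared norm at most $P_{ii}$.*

*Proof.* We begin with Selberg's argument. For $u\in\mathbb R^K$ and $j\in T$, put $c_j=\langle u,q_j\rangle_+/d_j(T)$. Let $z=\sum_{j\in T}c_jq_j$ and $\Lambda=\sum_{j\in T}d_j(T)c_j^2=\langle u,z\rangle$. Since $c_j\ge0$,

$$\|z\|^2\le\sum_{j,l\in T}A_{jl}c_jc_l\le\sum_{j,l\in T}A_{jl}\frac{c_j^2+c_l^2}2=\Lambda .$$

Thus $\Lambda\le\|u\|\sqrt\Lambda$, which gives

$$\sum_{j\in T}\frac{\langle u,q_j\rangle_+^2}{d_j(T)}\le\|u\|^2. \tag{6}$$

For nonzero $q_i$ and $q_l$, apply (6) to $u=q_i/\|q_i\|+q_l/\|q_l\|$. Using $a_+b_+\le(a+b)_+^2/4$, we obtain

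$$\sum_{j\in T}\frac{A_{ij}A_{lj}}{d_j(T)}\le\frac{\|q_i\|\,\|q_l\|\,\|u\|^2}4=\frac{\sqrt{P_{ii}P_{ll}}+P_{il}}2 .$$

The outer inequality is trivial if $q_i$ or $q_l$ is zero. Multiplying by $x_ix_l$ and summing proves the first claim. For the second, let $T$ contain all nodes and take $x=e_i$. □

**Construction.** Let $H$ be a Hadamard matrix of order $h$ whose first column is all ones. Each other column then has $h/2$ entries of each sign. Given $m\le h$, $n\ge1$ and $0<p<1$, take the following vectors in $\mathbb R^m$:

- $h$ *hubs* $\sqrt{p/h}\,(H_{i1},\dots,H_{im})$, for $i=1,\dots,h$;
- for each $l\le m$ and each sign, a *group* of $n$ identical *leaves* $\pm\sqrt{(1-p)/(2n)}\,e_l$.

Their outer products sum to $I$. Their Gram matrix is therefore a projection of rank $m$ on $h+2nm$ nodes. Every hub–leaf entry is $\pm a$, where $a=\sqrt{p(1-p)/(2nh)}$.

Let $x$ equal $h^{-1/2}$ on the hubs and zero elsewhere. A leaf $j$ with $l\ge2$ has

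$$(Ax)_j=a\sqrt h/2,\qquad d_j\le\delta+ah/2, \tag{7}$$

with $\delta=(1-p)/2$. Whenever (7) holds, these $2n(m-1)$ leaves contribute at least

$$\frac{(m-1)\,p(1-p)}{4\delta+2ah} \tag{8}$$

to $x^\top FF^\top x=\sum_j(Ax)_j^2/d_j$.

*Proof (Theorem 3).* The nonnegative matrix $FF^\top$ has a nonnegative top unit eigenvector. Lemma 2 and the Cauchy–Schwarz inequality give $\sigma(P)^2\le(\operatorname{tr}P+1)/2=(K+1)/2$.

For sharpness, use the construction with $m=K$ and a fixed power of two $h\ge K$. As $n\to\infty$, we have $a\to0$, so (8) tends to $(K-1)p/2$. The group in direction $+e_1$ contributes a further

$$\frac{na^2h}{(1-p)/2+ah}\ \longrightarrow\ p.$$

The total tends to $p(K+1)/2$, and $p$ can be arbitrarily close to $1$. Finally, $\Sigma(M,K)$ is nondecreasing in $M$, because we can append zero rows and columns. □

## C PROOF OF THEOREM 4

*Proof.* Write $P=I-vv^\top$ with $\|v\|=1$. For $x\in\mathbb R^M$, put $s=\sum_{v_i>0}|v_i|x_i$ and $t=\sum_{v_i<0}|v_i|x_i$. Then

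$$x^\top Ax=\|x\|^2-\sum_iv_i^2x_i^2+2st .$$

Since $\sum_iv_i^2x_i^2+2|st|\le(\sum_i|v_ix_i|)^2\le\|x\|^2$, we have $A\succeq0$. Moreover,

$$2st-\sum_iv_i^2x_i^2\le\Big(\frac12-\frac1M\Big)(s+t)^2\le\Big(\frac12-\frac1M\Big)\|x\|^2 .$$

Thus $0\preceq A\preceq cI$ with $c=\frac32-\frac1M$. Using $A\preceq\Delta$ from Section 7.2, we get $A^2\preceq cA\preceq c\Delta$. After discarding any node with $d_j=0$, this gives $F^\top F=\Delta^{-1/2}A^2\Delta^{-1/2}\preceq cI$.

For even $M$, let half the entries of $v$ be $M^{-1/2}$ and the rest be $-M^{-1/2}$. Every $d_j$ then equals $c$, and (2) gives equality. □

## D PROOF OF THEOREM 5

Lemma 3 reduces $F$ to an off-diagonal block, and Lemma 4 bounds that block. Throughout, $P$ is an orthogonal projection of rank $K$, with $k=\min\{K,M-K\}\ge2$, and $\varepsilon=k^{-1/3}$. We write $F_{S,T}$ for the submatrix with rows $S$ and columns $T$.

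If $x$ is supported on $S$, the Cauchy–Schwarz inequality gives

$$\sum_{j\in T}\frac{(Ax)_j^2}{d_j(S)}\le\sum_{i\in S}x_i^2\,d_i(T),\qquad\text{and hence}\qquad\|F_{S,T}\|^2\le\max_{i\in S}d_i(T). \tag{9}$$

**Lemma 3.** *There are disjoint sets $S$ and $T$ such that:*

- *$\sigma(P)^2\le\|F_{S,T}\|^2+7k^{2/3}$;*
- *$d_i(T)\le\frac{\sqrt M}2(\sqrt{g_i}+\varepsilon)$ for $i\in S$, where $g_i=\sum_{j\in T}P_{ij}^2$;*
- *if $K>M/2$, then $P_{jj}\ge1-\varepsilon$ for $j\in T$.*

*Proof.* The squared spectral norm is subadditive when rows or columns are split into two sets. We delete four pieces of $F$ and pay the squared norm of each.

1. Delete the rows with $d_i\le\sqrt k$. By (9), this costs at most $\sqrt k$.
2. Delete the columns with $d_j>\sqrt k$. Entrywise, $A\le|P|$ and $A\le I+|I-P|$. Bounding by Frobenius norms gives $\|A\|\le1+\sqrt k$. The cost is at most $\|A\|^2/\sqrt k\le4\sqrt k$.
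3. If $K>M/2$, delete the columns with $1-P_{jj}>\varepsilon$. There are at most $k^{4/3}$ of them, because $\operatorname{tr}(I-P)=k$. Rows of $P$ have norm at most one, so (9) bounds the cost by $k^{2/3}$.
4. Let $T$ be the remaining columns, and delete the rows with $(P\mathbf 1_T)_i>\varepsilon\sqrt M$. There are at most $k^{2/3}$ of them, because $\|P\mathbf 1_T\|^2\le M$. Each costs at most one, by Lemma 2.

Let $S$ be the remaining rows. Steps 1 and 2 make $S$ and $T$ disjoint, and the total cost is at most $7k^{2/3}$. The degree bound follows from $2d_i(T)=\sum_{j\in T}|P_{ij}|+(P\mathbf 1_T)_i$. □

**Lemma 4.** *Let $S$ and $T$ be as in Lemma 3. If $K\le M/2$, then for some $p\in[0,1]$,*

$$\|F_{S,T}\|^2\le\frac{pK+1}2:\frac{\sqrt M\,\big(\sqrt{p(1-p)}+\varepsilon\big)}2 .$$

*If $K>M/2$, then*

$$\|F_{S,T}\|^2\le\frac{(\sqrt k+2)^2}{16(1-\varepsilon)}:\frac{\sqrt M\,(1+2\varepsilon)}4 .$$

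*Proof.* We may assume that both sets are nonempty. Choose a nonnegative unit vector $x$, supported on $S$, such that $\|F_{S,T}\|^2=\sum_{j\in T}(Ax)_j^2/d_j$. Put

$$X=\sum_{j\in T}\frac{(Ax)_j^2}{d_j(T)},\qquad Y=\sum_{j\in T}\frac{(Ax)_j^2}{d_j(S)}.$$

A zero denominator here always has a zero numerator. We have $d_j\ge d_j(T)+d_j(S)$. Also, $1/(b+b')\le\theta^2/b+(1-\theta)^2/b'$ for $b,b'>0$ and every real $\theta$. Therefore

$$\|F_{S,T}\|^2\le\min_\theta\big(\theta^2X+(1-\theta)^2Y\big)=X:Y.$$

The parallel sum is nondecreasing in each argument, so it suffices to bound $X$ and $Y$. By (9) and Lemma 3,

$$Y\le\frac{\sqrt M}2\Big(\sum_{i\in S}x_i^2\sqrt{g_i}+\varepsilon\Big). \tag{10}$$

*Case 1: $K\le M/2$.* Every $i\in S$ has $d_i>0$, and hence $P_{ii}>0$. Let $C=\sum_{i\in S}q_iq_i^\top\preceq I$ and $c_i=q_i^\top Cq_i/P_{ii}$. Then $P_{ii}\le c_i\le1$. Since $S$ and $T$ are disjoint,

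$$g_i\le q_i^\top(I-C)q_i=P_{ii}(1-c_i)\le c_i(1-c_i).$$

Set $p=\sum_{i\in S}x_i^2c_i$. Concavity of $\sqrt{c(1-c)}$ and (10) give the required bound on $Y$.

For $i\in S$, the vector $q_i$ lies in the range of $C$. Thus $P_{ii}^2\le(q_i^\top Cq_i)(q_i^\top C^\dagger q_i)$, where $C^\dagger$ is the pseudoinverse. It follows that $\sum_{i\in S}P_{ii}/c_i\le\operatorname{tr}(C^\dagger C)\le K$. By Cauchy–Schwarz, $(\sum_ix_i\sqrt{P_{ii}})^2\le pK$. Lemma 2 now gives $X\le(pK+1)/2$.

*Case 2: $K>M/2$.* We have $g_i\le P_{ii}-P_{ii}^2\le1/4$, so (10) gives the bound on $Y$. Let $R=I-P$. The matrix $R_{S,S}$ has rank at most $k$ and eigenvalues in $[0,1]$. Hence

$$\|P_{S,T}\|_{\rm F}^2=\|R_{S,T}\|_{\rm F}^2\le\operatorname{tr}\big(R_{S,S}-(R_{S,S})^2\big)\le k/4 .$$

Since $A=(|P|+P)/2$, we get $\|A_{S,T}\|\le\frac12(\|P_{S,T}\|_{\rm F}+1)\le(\sqrt k+2)/4$. Finally, $d_j(T)\ge P_{jj}\ge1-\varepsilon$ on $T$, which gives the bound on $X$. □

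*Proof (Theorem 5).* It suffices to treat sequences along which $k/\sqrt M\to\kappa\in[0,\infty]$ and the same branch of $\Phi$ always applies, since every sequence has such a subsequence.

**Upper bound.** If $\kappa=\infty$, then $\Phi\sim\sqrt M/4$ and Theorem 2 applies. If $\kappa=0$ and $K\le M/2$, then $\Phi\sim K/2$ and Theorem 3 applies.

In the remaining cases $\Phi$ has order $k$, so the error in Lemma 3 is $o(\Phi)$. For $K>M/2$, both arguments in Lemma 4 are within a factor $1+o(1)$ of those in $\Phi$. For $K\le M/2$ and $0<\kappa<\infty$, we use that the parallel sum is 1-Lipschitz in each argument. Lemma 4 then gives

$$\|F_{S,T}\|^2\le\Phi+\tfrac12+\tfrac12\varepsilon\sqrt M=(1+o(1))\Phi.$$

**Lower bound.** Use the construction of Appendix B with $m=h$. Whenever (7) holds, (8) can be rewritten as

$$\sigma(P)^2\ge\frac{h-1}h\left(\frac{p(1-p)h}{4\delta}:\frac{\sqrt{p(1-p)\,2nh}}2\right). \tag{11}$$

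It remains to reach exactly $M$ nodes and rank $K$.

Suppose first that $\kappa<\infty$. Hadamard matrices of orders $2$ and $12$ give all orders $2^r12^s$ by Kronecker products. Since $\log12/\log2$ is irrational, the largest such order $h\le k$ satisfies $h\sim k$. Take $n=\lfloor(M-k)/(2h)\rfloor$, so that $2nh\sim M$. Append a diagonal block with $k-h$ ones and enough zeros to reach order $M$. The result has rank $k$.

- If $K\le M/2$, choose the $p$ that attains the maximum in $\Phi$. With $\delta=(1-p)/2$, the right side of (11) is $(1-o(1))\Phi$.
- If $K>M/2$, take $p=1/2$ and give every leaf the sign $+$. The padded Gram matrix $R$ is still a projection of rank $k$. Set $P=I-R$. The off-diagonal leaf–leaf entries of $P$ are nonpositive, and each leaf with $l\ge2$ has $h/2$ positive hub entries. Thus (7) holds with $\delta=1$, and (11) again gives $(1-o(1))\Phi$.

Suppose now that $\kappa=\infty$. Choose powers of two $h$ with $h/\sqrt M\to\infty$ and $h/k\to0$. Take $p=1/2$ and $n=\lfloor(M-h)/(2h)\rfloor$, and pad with zeros.

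In each of the $2h$ groups, we may choose any number $s\in\{1,\dots,n\}$ of leaves and add $I_s-\mathbf 1\mathbf 1^\top/s$ on them. Leaves in a group have identical rows, so the sum remains an orthogonal projection. This produces every rank from $h$ to $h+2h(n-1)\ge M-4h$. That range contains $K$ once $k\ge4h$.

The hub–leaf entries are unchanged, and each degree grows by at most one. Hence (7) holds with $\delta=2$. Then (11) gives $\sigma(P)^2\ge(1-o(1))\sqrt M/4$, which is $(1-o(1))\Phi$. □

## REFERENCES

[1] Enrico Bombieri. 1971. A note on the large sieve. *Acta Arith.* 18, 401–404.

[2] Beata Deręgowska and Barbara Lewandowska. 2023. A simple proof of the Grünbaum conjecture. *J. Funct. Anal.* 285.

[3] Chris Ding and Xiaofeng He. 2004. K-means clustering via principal component analysis. In *Proceedings of the 21st International Conference on Machine Learning*.

[4] Willem H. Haemers. 2008. Strongly regular graphs with maximal energy. *Linear Algebra Appl.* 429, 2719–2723.

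[5] Laurent Jacob, Francis Bach, and Jean-Philippe Vert. 2008. Clustered multi-task learning: A convex formulation. In *Advances in Neural Information Processing Systems* 21.

[6] Jack H. Koolen and Vincent Moulton. 2001. Maximal energy graphs. *Adv. Appl. Math.* 26, 47–52.

[7] Bojan Mohar. 2009. On the sum of k largest eigenvalues of graphs and symmetric matrices. *J. Combin. Theory Ser. B* 99, 306–313.

[8] Andrew Y. Ng, Michael I. Jordan, and Yair Weiss. 2001. On spectral clustering: Analysis and an algorithm. In *Advances in Neural Information Processing Systems* 14.

[9] Xiaomin Ouyang, Zhiyuan Xie, Jiayu Zhou, Jianwei Huang, and Guoliang Xing. 2022. ClusterFL: A clustering-based federated learning system for human activity recognition. *ACM Trans. Sensor Netw.*

[10] Varun Sivashankar, Quanyu Tang, and Tanay Wakhare. 2026. Graph eigenvalues and projection constants. arXiv:2608.02429.

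[11] Hongyuan Zha, Xiaofeng He, Chris Ding, Ming Gu, and Horst Simon. 2001. Spectral relaxation for k-means clustering. In *Advances in Neural Information Processing Systems* 14.

[12] Jiayu Zhou, Jianhui Chen, and Jieping Ye. 2011. Clustered multi-task learning via alternating structure optimization. In *Advances in Neural Information Processing Systems* 24.
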